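# Strong propagation of chaos for Moran approximations of Feynman-Kac formulae: a proof by frozen lineages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Moral and Miclo proved that, in the Moran approximation of a Feynman-Kac formula with a bounded nonnegative potential, the trajectories of $n$ out of $N$ particles are within $O(n^2/N)$, in total variation, of independent copies of a nonlinear process. We give a short proof under the same hypotheses: an arbitrary measurable state space, independent and identically distributed initial positions, and a finite horizon. We write down the likelihood of the lineages leading to the $n$ particles and bound it from below by Jensen's inequality. The only estimate needed on the particle system is a first moment bound. The result holds for all $1\le n\le N$, with a constant no larger than the original asymptotic one. The same argument bounds the bias of tensor products of empirical measures.

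## 1 Introduction

Our aim is to give a short proof of the main theorem of Del Moral and Miclo [5], including its explicit constant.

The precise assumptions are listed in section 2. One is given a Markov process $X$ on a measurable space $E$, with initial law $\eta_0$, a horizon $T$ and a bounded measurable potential $U:[0,T]\times E\to\mathbb R_+$. The measures to be approximated are

$$
\eta_t=\frac{\gamma_t}{\gamma_t(1)},\qquad\text{where}\quad \gamma_t(f)=\mathbb E\big[f(X_t)e^{A_t}\big],\qquad A_t=\int_0^tU_s(X_s)\,ds. \tag{1}
$$

The Moran scheme uses $N$ particles $\xi^1,\dots,\xi^N$, started independently from $\eta_0$. They move as independent copies of $X$, except that particle $i$ jumps onto particle $j$ at rate $U_t(\xi^j_t)/N$. The approximation of $\eta_t$ is $\eta^{(N)}_t=\frac1N\sum_i\delta_{\xi^i_t}$.

Let $\mathbb P^{N,n}$ be the law of the first $n$ trajectories on $[0,T]$. Let $\bar{\mathbb P}$ be the law on $[0,T]$ of the associated nonlinear process, defined in section 4. With $a=T\sup U$, theorem 4.2 of [5] states that

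$$
\limsup_{n^2/N\to0}\frac N{n^2}\,\big\|\mathbb P^{N,n}-\bar{\mathbb P}^{\otimes n}\big\|_{\rm tv}\le C_T\overset{\rm def.}=4(e^a-1)+\big(14+28a(1+e^a)\big)\,a(1+a). \tag{2}
$$

We shall show that, for all $1\le n\le N$, this distance is at most $8(1+a)^3(e^a-1)\,n^2/N$, and that $8(1+a)^3(e^a-1)\le C_T$.

The proof in [5] studies tensorized empirical measures through auxiliary Moran semigroups, and then uses two couplings. As noted there, the order $n^2/N$ can also be reached by adapting the interaction graphs of Graham and Méléard [6]. In that method one couples a graph with a tree, and then identifies the process built on the tree. However, the backward graph of one particle has about $e^a$ vertices, so the plain count of its self-intersections costs a factor $e^{2a}$. For large $a$ this is more than (2) allows.

We use neither couplings nor tensorized semigroups. We record the lineage of every individual that ever occupies one of the first $n$ places. When these lineages do not meet, their likelihood is explicit, apart from the probability that the rest of the population leaves them alive. Jensen's inequality bounds this probability from below. The law of the record then dominates almost all of an explicit Poisson law, and this Poisson law produces $\bar{\mathbb P}^{\otimes n}$.

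Freezing a lineage is the idea behind the conditional particle filter of Andrieu, Doucet and Holenstein [1]. Combining it with Jensen's inequality to get a minorization is also known in discrete time. See Andrieu, Lee and Vihola [2], the related work of Lindsten, Douc and Moulines [9], and especially Huggins and Roy [8], who bound in this way the total variation error of one sampled line. In continuous time, Arnaudon and Del Moral [3] proved a duality formula with one frozen line. Such formulae are relatives of the spine decompositions in [4, 7]. The weight $Z_t$ used below is the usual estimator of $\gamma_t(1)$, which also appears in [5]. What we add is to freeze the whole past of the $n$ tagged places together with its ancestry. This handles at once the random number of their jumps and their feedback on the population. No result from these papers is used in the proofs.

Section 2 fixes the setting, section 3 proves the lower bound on the likelihood, and section 4 deduces the theorem. A short last section obtains theorem 3.1 of [5] from the same bound.

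## 2 The setting

### 2.1 Assumptions

We keep the hypotheses of [5]. No topology is put on $E$.

- $W$ is a set of paths from $\mathbb R_+$ to $E$, stable under cutting and pasting. It carries the σ-field generated by the coordinates $X_t$, and $(t,w)\mapsto X_t(w)$ is jointly measurable.
- $(t,x)\mapsto\mathbb P_{t,x}$ is a probability kernel from $\mathbb R_+\times E$ to $W$. Under $\mathbb P_{t,x}$ the law of $X_t$ is $\delta_x$, and the family has the Markov property at deterministic times. The part of the path before $t$ plays no role.
- $U$ is measurable, and $0\le U\le u<\infty$ on $[0,T]\times E$.

All times below lie in $[0,T]$. We put

$$
a=uT,\qquad\kappa=e^a-1,\qquad g_t=\gamma_t(1),\qquad\mu=\int\eta_0(dx)\,\mathbb P_{0,x}.
$$

The expectation in (1) is $\mathbb E_\mu$. Note that $a\le\kappa$, and that

$$
g_t=1+\int_0^t\gamma_s(U_s)\,ds,\qquad\text{so that}\qquad\log g_t=\int_0^t\eta_s(U_s)\,ds.
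$$

As in [5], $\|\pi-\pi'\|_{\rm tv}=2\sup_F(\pi'(F)-\pi(F))$ for probabilities $\pi,\pi'$. Hence, for any measurable $\varepsilon\ge0$,

$$
\pi\ge(1-\varepsilon)\,\pi'\quad\Longrightarrow\quad\|\pi-\pi'\|_{\rm tv}\le2\int\varepsilon\,d\pi'. \tag{3}
$$

### 2.2 The particle system

In [5], the system is constructed by drawing $N$ new paths from the current positions, at time 0 and after each jump. We shall redraw only the path of the particle which jumps.

This does not change the law of $\xi$. Indeed, given the paths in use after a jump at time $s$, the next jump occurs at time $t$ and involves the pair $(i,j)$ with density

$$
\frac1N\,U_t(\xi^j_t)\exp\Big(-\int_s^t\sum_lU_v(\xi^l_v)\,dv\Big).
$$

This depends on the paths only up to time $t$. So, by the Markov property at the fixed time $t$, the unused parts of the other paths are still conditionally independent, with laws $\mathbb P_{t,\xi^l_t}$. One concludes by induction on the number of jumps.

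The system is now a pure jump process with bounded rates. There are $N$ *slots*, each occupied by an *individual* which carries a path. Let $\zeta^i_t\in W$ be the path in slot $i$ at time $t$, so that $\xi^i_t=X_t(\zeta^i_t)$. Define

$$
B_t(w,dw')=U_t(X_t(w))\,\mathbb P_{t,X_t(w)}(dw'),\qquad b_t=B_t1\le u,
$$

$$
m_t=\frac1N\sum_i\delta_{\zeta^i_t},\qquad Z_t=\exp\int_0^tm_s(b_s)\,ds.
$$

A *birth* $(s,j,i,w)$ means that at time $s$ the occupant of slot $j$ has a child with path $w$, which replaces the occupant of slot $i$. The case $i=j$ is allowed. Such births occur at rate $N^{-1}B_s(\zeta^j_{s-},dw)$, so each slot is hit at rate $m_s(b_s)$. The *history* consists of the initial paths and the finite list of births. Its law is

$$
Z_T^{-N}\ \prod_{i=1}^N\mu(d\zeta_0^i)\prod_{\text{births }(s,j,i,w)}\frac{ds}N\,B_s(\zeta^j_{s-},dw). \tag{4}
$$

### 2.3 Lineages

The *lineage* of an individual is the list $\ell=(w_0,s_1,w_1,\dots,s_r,w_r)$ of the paths and birth times of its ancestors, ending with its own. Here $r\ge0$ and $0=s_0<s_1<\dots<s_r\le T$. Slots are not recorded. We write $r(\ell)=r$, $s(\ell)=s_r$ and $w(\ell)=w_r$, and we consider the measure

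$$
\Gamma(d\ell)=\mu(dw_0)\prod_{q=1}^rds_q\,B_{s_q}(w_{q-1},dw_q).
$$

For measurable $f\ge0$ on $E$ and $t\ge s_r$, the Markov property gives

$$
\mu B_{s_1}\cdots B_{s_r}(f\circ X_t)=\mathbb E_\mu\Big[f(X_t)\prod_qU_{s_q}(X_{s_q})\Big].
$$

Integrating over the birth times, we get

$$
\int_{r(\ell)=r,\ s(\ell)\le t}f\big(X_t(w(\ell))\big)\,\Gamma(d\ell)=\mathbb E_\mu\Big[f(X_t)\frac{A_t^r}{r!}\Big]. \tag{5}
$$

The sum of (5) over $r$ is $\gamma_t(f)$. In other words, the kernel

$$
Q_t=\sum_{r\ge0}\int_{0<s_1<\dots<s_r\le t}B_{s_1}\cdots B_{s_r}\,ds_1\cdots ds_r
$$

satisfies $\mu Q_t(f\circ X_t)=\gamma_t(f)$. It also satisfies $Q_t1\le e^{ut}$.

## 3 The likelihood of a skeleton

A *skeleton* $S$ is a finite family of individuals. Each member has a slot, a birth time, a path and, unless it is born at time 0, a parent which is also a member. Each member is *protected* from its birth until a specified time, no earlier than the births of its children in $S$. Protection periods in the same slot do not overlap. A history *contains* $S$ if all the members appear in it as described, and none is replaced before its protection ends.

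Let $M$ be the number of members, and $R$ the number of those born after time 0. Let $\Gamma(dS)$ be the product of $\mu(dw)$ over the initial members and of $ds\,B_s(w_{\rm parent},dw)$ over the others. We suppose that the number of protected slots at time $s$ has the form

$$
k_s=\#\{1\le p\le k:\tau_p>s\}
$$

for some $\tau_1,\dots,\tau_k\in[0,T]$, which may depend on the birth times.

Fix the slots, the parent relation and a measurable rule giving the ends of the protection periods, and let the birth times and paths vary. We write $\mathbb P[dS]$ for the mean number of skeletons in $dS$ contained in the history. In both of our applications a history contains at most one such skeleton, so this is a probability.

**Proposition 3.1** *We have*

$$
\mathbb P[dS]\ \ge\ N^{-R}\Big(1-\frac{\kappa M}N\Big)_+^k\ \frac{\Gamma(dS)}{g_{\tau_1}\cdots g_{\tau_k}}.
$$

### 3.1 The frozen system

Given $S$, let $\mathbb P_S$ be the law of the following *frozen system*. The members of $S$ are put in their slots at their birth times. The other initial individuals are independent with law $\mu$. Further births occur at the usual rates, except that those aimed at a protected slot are cancelled. We define $m_t$ and $Z_t$ as before, from all $N$ slots.

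**Lemma 3.2** *For every $t\le T$, we have $(1-\kappa M/N)\,\mathbb E_S[Z_t]\le g_t$.*

**Proof:**

Let $\nu_s$ be the part of $m_s$ due to individuals outside $S$. Let $\sigma$ be the measure putting mass $1/N$ on the path of each member of $S$. Then $m_s\le\nu_s+\sigma$, $\sigma(1)=M/N$ and $\mathbb E_S[\nu_0]\le\mu$.

Let $f\ge0$ be bounded and measurable on $W$. Newborns outside $S$ increase $\nu_s(f)$ at mean rate at most $m_s(B_sf)$. An individual outside $S$ is never protected, so it is replaced at rate $m_s(b_s)$. In the product $Z_s\nu_s(f)$, this loss exactly cancels the growth of $Z_s$. Inserting a member of $S$ can only decrease $\nu_s(f)$. The compensation formula therefore gives

$$
\mathbb E_S[Z_s\nu_s(f)]\le\mu(f)+\int_0^s\mathbb E_S[Z_v\,m_v(B_vf)]\,dv.
$$

Put $z=\mathbb E_S[Z_t]\le e^a$ and $\beta_s=\mathbb E_S[Z_sm_s]$. Since $Z$ is nondecreasing, for $s\le t$ we have

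$$
\beta_s\le\mu+z\sigma+\int_0^s\beta_vB_v\,dv.
$$

We iterate this inequality. The $p$-th remainder has mass at most $e^aa^p/p!$, so $\beta_s\le(\mu+z\sigma)Q_s$. By section 2.3,

$$
z=1+\int_0^t\beta_s(b_s)\,ds\le1+\int_0^t\Big(\gamma_s(U_s)+z\frac MN\,ue^{us}\Big)ds\le g_t+\frac{\kappa M}N\,z.\qquad\blacksquare
$$

### 3.2 Proof of proposition 3.1

Consider (4) for a history containing $S$. The factors attached to the members of $S$ multiply to $N^{-R}\Gamma(dS)$. They involve no variable outside $S$, because $S$ contains the parents of its members. By Fubini's theorem we may therefore integrate the other variables first, with $S$ fixed.

The only constraint on the other births is that they fall in unprotected slots. Moreover,

$$
Z_T^{-N}=\exp\Big(-\int_0^T(N-k_s)\,m_s(b_s)\,ds\Big)\prod_{p=1}^kZ_{\tau_p}^{-1}.
$$

Now $(N-k_s)\,m_s(b_s)$ is the total rate of the unprescribed births in the frozen system. So this exponential, together with the remaining factors of (4), is exactly the law $\mathbb P_S$. Hence

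$$
\mathbb P[dS]=N^{-R}\,\Gamma(dS)\ \mathbb E_S\Big[\prod_{p=1}^kZ_{\tau_p}^{-1}\Big].
$$

By Jensen's inequality,

$$
\mathbb E_S\Big[\prod_pZ_{\tau_p}^{-1}\Big]\ge\exp\Big(-\sum_p\mathbb E_S[\log Z_{\tau_p}]\Big)\ge\prod_p\frac1{\mathbb E_S[Z_{\tau_p}]},
$$

and lemma 3.2 completes the proof. $\blacksquare$

## 4 Strong propagation of chaos

The nonlinear process of [5] moves like $X$, and jumps to $dy$ at rate $U_t(y)\,\eta_t(dy)$ whatever its current position. Thus it first follows a path with law $\mu$. It then switches to the path $w$ at each point $(t,w)$ of an independent Poisson process with intensity

$$
dt\int_E\eta_t(dy)\,U_t(y)\,\mathbb P_{t,y}(dw). \tag{6}
$$

Its law on $[0,T]$ is $\bar{\mathbb P}$.

**Theorem 4.1** *Under the assumptions of section 2.1, for the system started from $\eta_0^{\otimes N}$ and for all $1\le n\le N$,*

$$
\big\|\mathbb P^{N,n}-\bar{\mathbb P}^{\otimes n}\big\|_{\rm tv}\le8(1+a)^3(e^a-1)\,\frac{n^2}N\le C_T\,\frac{n^2}N.
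$$

*In particular, (2) holds.*

We call the slots $1,\dots,n$ *tagged*. The *record* of a history consists of the initial paths $w^1,\dots,w^n$ of the tagged slots and of the list $(i_1,\ell_1),\dots,(i_K,\ell_K)$. Here $i_p$ and $\ell_p$ are the slot and the lineage of the $p$-th individual born into a tagged slot. Let $\Pi$ be the law of the record. The $n$ tagged trajectories are obtained from the record by pasting paths, and this measurable map sends $\Pi$ to $\mathbb P^{N,n}$.

### 4.1 The limiting record

On lineages with $r(\ell)\ge1$, put $\Lambda(d\ell)=\Gamma(d\ell)/g_{s(\ell)}$. We apply (5) to the lineage of the parent. It shows that the image under $\ell\mapsto(s(\ell),w(\ell))$ of the part of $\Lambda$ where $r(\ell)=q+1$ is

$$
\frac{dt}{g_t}\ \mathbb E_\mu\Big[\frac{A_t^q}{q!}\,U_t(X_t)\,\mathbb P_{t,X_t}(dw)\Big]. \tag{7}
$$

The sum of (7) over $q\ge0$ is (6). In particular, $\Lambda$ has total mass $\log g_T$.

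Let $\bar\Pi$ be the law of the record in which the tagged slots are independent, and each one receives an initial path with law $\mu$ and an independent Poisson process of lineages with intensity $\Lambda$. By what precedes, pasting sends $\bar\Pi$ to $\bar{\mathbb P}^{\otimes n}$. For given $K$ and $i_1,\dots,i_K$, on the set $s(\ell_1)<\dots<s(\ell_K)$, we have

$$
\bar\Pi=g_T^{-n}\prod_{i=1}^n\mu(dw^i)\prod_{p=1}^K\frac{\Gamma(d\ell_p)}{g_{s(\ell_p)}}. \tag{8}
$$

Let $Y$ be a Poisson variable with mean $a$, and let $\phi\ge0$ be nondecreasing. Since $A_t\le a$, we have $\sum_q\phi(q+1)A_t^q/q!\le e^{A_t}\,\mathbb E[\phi(1+Y)]$. So (7) also gives

$$
\int\phi(r(\ell))\,\Lambda(d\ell)\le a\,\mathbb E[\phi(1+Y)]. \tag{9}
$$

### 4.2 Proof of theorem 4.1

Fix a value of the record, and put $R=\sum_pr(\ell_p)$. The lineages $\ell_p$ list $R$ strict ancestors. Place these in distinct untagged slots, which can be done in $\prod_{q=0}^{R-1}(N-n-q)_+$ ways. Protect each of them until the birth of its child in the lineage. Protect each individual of a tagged slot until the next recorded birth in that slot, or until $T$ if there is none.

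Each placement gives a skeleton with $M=n+K+R$ members, of which $R$ are born after time 0. At time $s$ the protected slots are the $n$ tagged ones, and one more for each $p$ with $s(\ell_p)>s$. So $k=n+K$, and the $\tau$'s are $T$, repeated $n$ times, and $s(\ell_1),\dots,s(\ell_K)$. By (8), the measure $\Gamma(dS)/(g_{\tau_1}\cdots g_{\tau_k})$ is exactly $\bar\Pi$.

A history containing this skeleton has the given record. Different placements give disjoint events, because the history determines the slots of the ancestors. Summing proposition 3.1 over the placements, and using $\prod(1-x_i)_+\ge1-\sum x_i$ for $x_i\ge0$, we obtain

$$
\Pi\ \ge\ \prod_{q=0}^{R-1}\Big(1-\frac{n+q}N\Big)_+\Big(1-\frac{\kappa M}N\Big)_+^{n+K}\,\bar\Pi\ \ge\ \Big(1-\frac{MD}N\Big)\bar\Pi,
$$

where $D=R+\kappa(n+K)$. Total variation does not increase under a measurable map, so (3) gives

$$
\big\|\mathbb P^{N,n}-\bar{\mathbb P}^{\otimes n}\big\|_{\rm tv}\le\frac2N\,\mathbb E_{\bar\Pi}[MD].
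$$

It remains to bound this expectation. We have

$$
M=n+\sum_p\big(1+r(\ell_p)\big),\qquad D=n\kappa+\sum_p\big(r(\ell_p)+\kappa\big),
$$

and under $\bar\Pi$ the $\ell_p$ form a Poisson process with intensity $n\Lambda$. Using (9) and $a\le\kappa$, we find

$$
\begin{aligned}
\mathbb E_{\bar\Pi}[M]&\le n+na(2+a)=n(1+a)^2,\\
\mathbb E_{\bar\Pi}[D]&\le n\kappa+na(1+a+\kappa)\le2n\kappa(1+a),\\
\operatorname{Cov}_{\bar\Pi}(M,D)&=n\int(1+r)(r+\kappa)\,d\Lambda\le na\big(2+4a+a^2+\kappa(2+a)\big)\le2n\kappa(1+a)^3.
\end{aligned}
$$

Hence $\mathbb E_{\bar\Pi}[MD]\le4n^2\kappa(1+a)^3$, which proves the first inequality of the theorem.

For the second one, note that $\kappa\le a+\frac12a^2e^a$, $2a\kappa\le2a^2e^a$ and $a^2\kappa\le a^2e^a$. Adding these gives $(1+a)^2\kappa\le a+\frac72a^2e^a$, whence

$$
8(1+a)^3\kappa\le(8+28ae^a)\,a(1+a)\le C_T.\qquad\blacksquare
$$

## 5 Tensor products of empirical measures

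The estimate from which [5] deduces (2) was not needed above, but it also follows from proposition 3.1.

**Theorem 5.1** *Under the assumptions of section 2.1, for the system started from $\eta_0^{\otimes N}$, for all $n,N\ge1$, all $t_1,\dots,t_n\in[0,T]$ and all bounded measurable $\varphi$ on $E^n$,*

$$
\Big|\mathbb E\big[\eta^{(N)}_{t_1}\otimes\dots\otimes\eta^{(N)}_{t_n}(\varphi)\big]-\eta_{t_1}\otimes\dots\otimes\eta_{t_n}(\varphi)\Big|\le(1+3a+5ae^a)\,\frac{n^2}N\,\|\varphi\|_\infty.
$$

The left side never exceeds $2\|\varphi\|_\infty$. So this contains theorem 3.1 of [5], whose asymptotic constant is $14+28a(1+e^a)$.

**Proof:**

Choose slots $J_1,\dots,J_n$ uniformly, independently of each other and of the history. Let $\ell_p$ be the lineage of the occupant of $J_p$ at time $t_p$, and let $\pi$ be the law of $(\ell_1,\dots,\ell_n)$. By (5),

$$
\bar\pi=\prod_{p=1}^n\mathbf 1_{s(\ell_p)\le t_p}\frac{\Gamma(d\ell_p)}{g_{t_p}}
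$$

is a probability. The two terms to be compared are the integrals of $\varphi\big((X_{t_p}(w(\ell_p)))_{p\le n}\big)$ under $\pi$ and under $\bar\pi$.

Put $R=\sum_pr(\ell_p)$, and place the $M=n+R$ individuals of the lineages in distinct slots. Protect each one until the birth of its child in the lineage, and the last individual of $\ell_p$ until $t_p$. The $J_p$ select the slots of these last individuals with probability $N^{-n}$. Summing proposition 3.1 over the placements, with $k=n$ and $\tau_p=t_p$, we get

$$
\pi\ge\prod_{q=0}^{M-1}\Big(1-\frac qN\Big)_+\Big(1-\frac{\kappa M}N\Big)_+^n\,\bar\pi\ge\Big(1-\frac{M^2+2\kappa nM}{2N}\Big)\bar\pi.
$$

By (5), under $\bar\pi$ the $r(\ell_p)$ are independent mixtures of Poisson variables with means at most $a$. So $R$ is stochastically dominated by a Poisson variable with mean $na$, and

$$
\mathbb E_{\bar\pi}[M^2+2\kappa nM]\le n^2\big(1+3a+a^2+2\kappa(1+a)\big)\le n^2(1+3a+5ae^a).
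$$

The result follows from (3). $\blacksquare$
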